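# Pruning BDeu Parent Sets by Extrapolation from Small Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the computation of candidate parent sets for exact Bayesian network learning with the BDeu score. It strengthens the pruning theorem of de Campos and Ji (2011) with a bound that uses the counts of small extensions of a parent set to control all larger extensions. The bound holds for every complete data set and equivalent sample size, and it incorporates the later bounds of Correia et al. (2020). We analyze it on $n^\nu$ records from a bounded-degree network of $n$ binary variables, almost all of which equal one with probability of order $1/n$. For every $\nu>2$, with high probability, it certifies that $O(\log n)$ parents suffice and yields all candidates in time $n^{O(\log n)}$. For a child whose two states are both frequent, and non-integer $\nu>2$, the time is polynomial. On the same data the earlier bounds retain $2^{n^{\Omega(1)}}$ parent sets. Finally, we show that the threshold $\nu=2$ and the time $n^{O(\log n)}$ cannot be improved in general.

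**Keywords:** Bayesian networks, structure learning, BDeu score, pruning, sparse data

## 1. Introduction

A Bayesian network encodes a joint distribution through a directed acyclic graph (DAG) and a conditional distribution for each node given its parents. Choosing the DAG that maximizes a Bayesian score is NP-hard (Chickering, 1996). Exact methods usually begin by building, for each node, a cache of the parent sets that might be needed. There are exponentially many sets to consider, so this step depends on bounds that discard most of them unseen.

For the BIC score, de Campos and Ji (2011) show that only sets with $O(\log N)$ parents must be inspected, where $N$ is the number of records, and de Campos et al. (2018) give further rules. The BDeu score (Buntine, 1991; Heckerman et al., 1995) is more difficult. Theorem 9 of de Campos and Ji (2011) bounds the scores of all supersets of a parent set through its number of non-zero counts, and their paper asks whether this can be improved. Cussens (2012) derives bounds from an inequality for the Beta function. To our knowledge, the strongest published bounds are those of Correia et al. (2020), which also use the counts obtained when all other variables are parents. None of these results gives a logarithmic limit on the depth of the search. In a separate line of work, Goldenberg and Moore (2004) use frequent sets to learn networks from sparse data, such as transactions and web logs, without an optimality guarantee.

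The first part of this paper derives a stronger bound (Theorem 5). It looks at the extensions of a parent set by $h$ variables and bounds the score of every extension by $t\ge h$ variables. We borrow two general tools: truncated inclusion-exclusion, applied to frequent sets by Mannila and Toivonen (1996), and the averaging argument of Katona et al. (1964).

The second part proves that the improvement is large. On sparse data, the new bound builds the exact cache in quasi-polynomial or polynomial time, including the time spent on the bound itself (Theorem 8). Every bound restricted to the information used by Correia et al. (2020) retains $2^{n^{\Omega(1)}}$ sets (Theorem 10). Lower bounds on the size of the cache show that our guarantee cannot be improved in general (Theorem 11).

Section 2 fixes the notation and recalls the earlier bounds. Section 3 proves the new bound, and Section 4 turns it into an algorithm. Section 5 contains the analysis on sparse data, and Section 6 gives conclusions.

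## 2. Bayesian Networks

Let $D$ be a complete data set of $N$ records over $n$ categorical variables, each with at least two states. The BDeu score of a DAG is a sum of local scores, so we fix a child $X$ with $r$ states. For a count vector $\mathbf m=(m_1,\dots,m_r)$ with total $m$, and $a>0$, put

$$\psi_a(\mathbf m)=\log\frac{\Gamma(a)}{\Gamma(a+m)}+\sum_k\log\frac{\Gamma(a/r+m_k)}{\Gamma(a/r)},\qquad L(\mathbf m)=\sum_k m_k\log\frac{m_k}{m}.$$

Both vanish at $\mathbf m=\mathbf 0$. We have $\psi_a\le L$, since an average likelihood cannot exceed the maximum likelihood.

A parent set $\Pi$ has $r_\Pi$ instantiations. The records with instantiation $j$ form the *cell* $D_j$. Its vector of counts of $X$ is $\mathbf n_j$, with total $n_j$ and $K_j$ non-zero entries. A cell is *pure* if $K_j=1$ and *mixed* if $K_j\ge2$. For an equivalent sample size $\alpha^*>0$, the local score and maximum log-likelihood are

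$$s(\Pi)=\sum_j\psi_{\alpha^*/r_\Pi}(\mathbf n_j),\qquad L(\Pi)=\sum_jL(\mathbf n_j),$$

where $j$ ranges over non-empty cells.

A parent set that scores less than one of its subsets occurs in no optimal DAG, because deleting arcs preserves acyclicity (Teyssier and Koller, 2005). We call $\Pi$ a *candidate* if it scores strictly more than all its proper subsets. The *cache* is the list of candidates with their scores.

Theorem 9 of de Campos and Ji (2011) discards $\Pi$ and its supersets when $\alpha^*/r_\Pi\le0.8349$ and some subset of $\Pi$ scores more than

$$-\sum_jK_j\log r.\tag{1}$$

The condition on $\alpha^*$ is known to be unnecessary (see Correia et al., 2020, Theorem 1). Indeed, $e^{\psi_a}$ is the probability of a sequence drawn from a Pólya urn, and the first appearance of each state has conditional probability at most $1/r$.

A *full instantiation* assigns values to all variables except $X$. A *count bound* is a function $\mathrm{ub}(\Pi)$ with two properties:

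- On every data set, $\mathrm{ub}(\Pi)\ge s(\Pi')$ for all $\Pi'\supset\Pi$.
- It depends on the data only through the multisets, one for each $j$, of count vectors of the full instantiations that extend $j$.

Expression (1) and the bounds $\mathrm{ub}_g$ and $\mathrm{ub}_h$ of Correia et al. (2020), alone or combined, are count bounds.

## 3. Properties of the Score Function

We write the score as a log-likelihood minus a penalty and treat the two terms separately. Nothing is assumed in this section about the origin of the data.

### 3.1 Penalty Properties

Let $m_{(1)}\ge\dots\ge m_{(K)}$ be the positive entries of $\mathbf m$, and define

$$R_a(\mathbf m)=\log r+\sum_{k=2}^K\log\frac{r\sqrt{m_{(k)}}}{5a},\qquad R_a(\mathbf 0)=0.$$

That mixed cells pay about $\log(1/a)$ is already used in $\mathrm{ub}_g$. We need the following two-sided form of Stirling's approximation, which keeps the likelihood term.

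**Lemma 1** *For all $a>0$ and $\mathbf m\ne\mathbf 0$,*
$$0\le L(\mathbf m)-R_a(\mathbf m)-\psi_a(\mathbf m)\le(K-1)\log5+a(1+\log m).$$

**Proof** Expanding the Gamma functions gives

$$e^{\psi_a(\mathbf m)}=\frac{a^{K-1}}{r^K}\cdot\frac{\prod_{k\le K}(m_{(k)}-1)!}{(m-1)!}\cdot Q,\qquad Q=\frac{\prod_{k\le K}\prod_{l=1}^{m_{(k)}-1}\bigl(1+\frac a{rl}\bigr)}{\prod_{l=1}^{m-1}\bigl(1+\frac al\bigr)}.\tag{2}$$

Sort the $m-K$ numbers $rl$ in the numerator of $Q$. At most $x$ of them are at most $x$, so the $i$-th is at least $i$. Hence $Q\le1$. Bounding the denominator gives $Q\ge e^{-a(1+\log m)}$.

By Stirling's formula, $(x-1)!=\xi(x)x^{x-1/2}e^{-x}$ with $\sqrt{2\pi}\le\xi(x)\le e$ for integers $x\ge1$. Substitution gives

$$e^{\psi_a}=e^{L-R_a}\,\frac{FQ}{5^{K-1}},\qquad F=\frac{\prod_{k\le K}\xi(m_{(k)})}{\xi(m)}\sqrt{\frac m{m_{(1)}}}.$$

If $K=1$, then $F=1$. Otherwise $1\le F\le e^K\sqrt{K/(2\pi)}\le5^{K-1}$. ■

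For $a\le r/5$, the function $R_a$ is non-negative, non-decreasing in each count, and non-increasing in $a$. Given $\Pi$ and $t$, let $a_t=\alpha^*/(r_\Pi2^t)$. Put $P_t=R_{a_t}$ if $a_t\le r/5$, and $P_t=0$ otherwise. In both cases $P_t\ge0$, and

$$\psi_a(\mathbf m)\le L(\mathbf m)-P_t(\mathbf f)\qquad\text{whenever }a\le a_t\text{ and }\mathbf f\le\mathbf m.\tag{3}$$

### 3.2 Likelihood Properties

Fix $\Pi$, a non-empty cell $D_j$, and a set $W$ of further possible parents. Designate any one state of each variable in $W$ as its default, for instance the most frequent. An *item* is a variable of $W$ together with a non-default state. A *pattern* is a set of items with distinct variables. It is *on* $T\subseteq W$ if these variables belong to $T$.

Let $\sigma_T(u)$ be the set of items of record $u$ on $T$, and let $w_T(u)=|\sigma_T(u)|$. For a pattern $B$, we use three vectors of counts of $X$ within $D_j$:

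- $\mathbf m(B)$ counts the records with $\sigma_W(u)\supseteq B$.
- $\mathbf f(B)$ counts those with $\sigma_W(u)=B$.
- $\mathbf m_T(B)$ counts those with $\sigma_T(u)=B$.

Their totals are $m(B)$, $f(B)$ and $m_T(B)$. The first two vectors do not depend on $T$. The third describes a cell of $\Pi\cup T$, and $\mathbf f(B)\le\mathbf m_T(B)$ for $B$ on $T$.

Put $\boldsymbol\theta=\mathbf n_j/n_j$, and restrict sums over $k$ to $\theta_k>0$. Define $G(\mathbf m)=\sum_km_k\log\frac{m_k}{m\theta_k}$, with $G(\mathbf 0)=0$. By the log-sum inequality, $G$ is non-negative and subadditive. It measures the gain in likelihood:

$$\sum_{A\text{ on }T}L(\mathbf m_T(A))=L(\mathbf n_j)+\sum_{A\text{ on }T}G(\mathbf m_T(A)).\tag{4}$$

With $\eta_k=\max\{1,\log(1/\theta_k)\}$, we use the weighted norms
$$\|\boldsymbol\delta\|_1=\sum_k\eta_k|\delta_k|,\qquad\|\boldsymbol\delta\|_2^2=\sum_k\delta_k^2/\theta_k.$$

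**Lemma 2** *Let $\mathbf 0\ne\mathbf m\le\mathbf n_j$ and $\boldsymbol\delta=\mathbf m-m\boldsymbol\theta$. Then $G(\mathbf m)\le\|\boldsymbol\delta\|_1$. Moreover, if $\boldsymbol\delta=\boldsymbol\delta'+\boldsymbol\delta''$, then $G(\mathbf m)\le4\|\boldsymbol\delta'\|_2^2/m+2\|\boldsymbol\delta''\|_1$.*

**Proof** We have $G(\mathbf m)=\sum_km\theta_k\varphi(x_k)$, where $\varphi(x)=(1+x)\log(1+x)-x$ and $x_k=\delta_k/(m\theta_k)\in[-1,1/\theta_k-1]$. From $\log(1+x)\le x$ we get $\varphi(x)\le x^2$, which is at most $|x|$ for $x\le0$. For $x\ge0$ we also get $\varphi(x)\le x\log(1+x)$. So the $k$-th term is at most

$$\min\{\delta_k^2/(m\theta_k),\ \eta_k|\delta_k|\}.$$

This proves the first claim. The second follows from $|\delta_k|\le2\max\{|\delta'_k|,|\delta''_k|\}$. ■

For $u\in D_j$, let $\mathbf z_u$ be the indicator vector of its state of $X$, minus $\boldsymbol\theta$, and let $\omega_u=\|\mathbf z_u\|_1$. Put $\mathbf z(B)=\mathbf m(B)-m(B)\boldsymbol\theta$. Let $\chi(B)=\|\mathbf z(B)\|_2^2/m(B)$ be Pearson's statistic, taken as zero if $m(B)=0$. For an integer $d\ge0$, called the *order*, define

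$$\lambda_d(B)=4\sum_{A\subseteq B}\frac{\sum_{B'\supseteq A,\,|B'|\le d}m(B')}{\max\{1,f(A)\}},\qquad\Phi_d(T)=\sum_{u\in D_j:\,w_T(u)>d}\omega_u\binom{w_T(u)-1}d.$$

Here $B'$ ranges over patterns on $W$, so $\lambda_d$ does not depend on $T$.

**Lemma 3** *For every $T\subseteq W$ and $d\ge0$,*
$$\sum_{A\text{ on }T}G(\mathbf m_T(A))\le\sum_{B\text{ on }T,\ |B|\le d}\lambda_d(B)\chi(B)+2^{d+2}\Phi_d(T).$$

**Proof** Let $\boldsymbol\delta(A)=\mathbf m_T(A)-m_T(A)\boldsymbol\theta$, which is the sum of $\mathbf z_u$ over the records with $\sigma_T(u)=A$. By the first part of Lemma 2, the patterns with $|A|>d$ contribute at most $\sum_{u:\,w_T(u)>d}\omega_u\le\Phi_d(T)$.

For $|A|=i\le d$, set

$$\boldsymbol\delta'(A)=\sum_{B\text{ on }T,\ B\supseteq A,\ |B|\le d}(-1)^{|B|-i}\,\mathbf z(B),\qquad\boldsymbol\delta''(A)=\boldsymbol\delta(A)-\boldsymbol\delta'(A).$$

By the Cauchy–Schwarz inequality, $\|\boldsymbol\delta'(A)\|_2^2\le(\sum_Bm(B))(\sum_B\chi(B))$, with the same range of $B$. A non-empty cell has $m_T(A)\ge\max\{1,f(A)\}$. Hence the terms $4\|\boldsymbol\delta'(A)\|_2^2/m_T(A)$ of the non-empty cells add up to at most the first sum on the right of the lemma.

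Now take a record with $\sigma_T(u)\supseteq A$ and $w_T(u)=w$. The coefficient of $\mathbf z_u$ in $\boldsymbol\delta'(A)$ is $\sum_{l=0}^{d-i}(-1)^l\binom{w-i}l$. This equals $1$ if $w=i$, equals $0$ if $i<w\le d$, and equals $(-1)^{d-i}\binom{w-i-1}{d-i}$ if $w>d$. Thus only records with $w>d$ appear in $\boldsymbol\delta''(A)$. For such a record, the absolute coefficients over all $A$ add up to

$$\sum_{i=0}^d\binom wi\binom{w-i-1}{d-i}=\binom{w-1}d\sum_{i=0}^d\frac w{w-i}\binom di\le\binom{w-1}d\sum_{i=0}^d\binom{d+1}i,$$

where we used $w/(w-i)\le(d+1)/(d+1-i)$. Therefore $\sum_A\|\boldsymbol\delta''(A)\|_1\le(2^{d+1}-1)\Phi_d(T)$, and the second part of Lemma 2 completes the proof. ■

### 3.3 From Small to Large Extensions

For $i\le h\le t$, write $\gamma_i=\binom ti/\binom hi$.

**Lemma 4** *Let $d<h\le t=|T|$, and let $H$ be a uniformly random $h$-subset of $T$. A pattern on $T$ of size $i\le h$ is on $H$ with probability $1/\gamma_i$. Furthermore, $\Phi_d(T)\le\gamma_{d+1}\mathbb E\,\Phi_d(H)$.*

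**Proof** The probability is $\binom{t-i}{h-i}/\binom th=1/\gamma_i$. Next, order the variables and take $u$ with $w_T(u)>d$. Then $\binom{w_T(u)-1}d$ counts the $(d+1)$-subsets of $\sigma_T(u)$ that contain its first item. If such a subset is on $H$, then it also contains the first item of $\sigma_H(u)$, so it is counted in $\Phi_d(H)$. Multiply by $\omega_u$, sum over $u$, and take expectations. ■

For $d<h\le t\le|W|$ and an $h$-subset $H$ of $W$, define

$$U_j(t,d,H)=L(\mathbf n_j)+\sum_{\substack{B\text{ on }H\\|B|\le d}}\gamma_{|B|}\lambda_d(B)\chi(B)+2^{d+2}\gamma_{d+1}\Phi_d(H)-\sum_{B\text{ on }H}\gamma_{|B|}P_t(\mathbf f(B)).\tag{5}$$

Let $s_j(T)$ be the contribution of $D_j$ to $s(\Pi\cup T)$. Let $b_j$ be any number with $s_j(T)\le b_j\le-K_j\log r$ for all $T\subseteq W$. One may take $-K_j\log r$, or its minimum with the $j$-th terms of the bounds of Correia et al. (2020). Those terms are valid because they are the values of their bounds on the data set $D_j$. Finally, put

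$$U(t)=\sum_j\min\Bigl\{b_j,\ \min_{0\le d<h}\ \max_{H\subseteq W,\,|H|=h}U_j(t,d,H)\Bigr\}\qquad(t\ge h).$$

For $t<h$, let $U(t)$ be the exact maximum of $s(\Pi\cup T)$ over the $t$-subsets $T$ of $W$.

**Theorem 5** *Take any complete data set, any $\alpha^*>0$, disjoint sets $\Pi$ and $W$ of variables other than $X$, and $h\ge1$. Every $T\subseteq W$ satisfies*
$$s(\Pi\cup T)\le U(|T|)\le\sum_jb_j\le-\sum_jK_j\log r.$$
*Hence, if $s(\Pi^0)>U(t)$ for some $\Pi^0\subseteq\Pi$, then no set $\Pi\cup T$ with $T\subseteq W$ and $|T|=t$ is the parent set of $X$ in an optimal DAG.*

**Proof** Only the first inequality, for $t=|T|\ge h$, needs an argument. The hyper-parameter $\alpha^*/r_{\Pi\cup T}$ is at most $a_t$. By (3), (4), Lemma 3 and $P_t\ge0$, for every $j$ and $d<h$,

$$s_j(T)\le L(\mathbf n_j)+\sum_{\substack{B\text{ on }T\\|B|\le d}}\lambda_d(B)\chi(B)+2^{d+2}\Phi_d(T)-\sum_{\substack{B\text{ on }T\\|B|\le h}}P_t(\mathbf f(B)).$$

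By Lemma 4, the right side is at most $\mathbb E\,U_j(t,d,H)$, and so at most the maximum over $H$. Since also $s_j(T)\le b_j$, summing over $j$ proves the claim. ■

When $W$ contains all remaining variables, Theorem 5 contains Theorem 9 of de Campos and Ji (2011), and with the second choice of $b_j$ it discards everything that the bounds of Correia et al. (2020) discard. Its additional strength comes from comparing the likelihood and the penalty at the same size $t$. If patterns of size $d$ occur with two states of $X$, the penalty grows like $t^{d+1}$, while the sum of Pearson statistics has only order $t^d$ terms. The remainder $\Phi_d$ is small when larger patterns are uncommon.

## 4. Cache Construction Algorithm

Variables that strongly affect $X$ should be placed in $\Pi$ or left out altogether, rather than left in $W$. The algorithm finds them by enumeration. For $h=1,2,\dots$, it does the following.

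1. For each set $M$ of at most $h$ variables other than $X$, let $W$ be the set of variables outside $M\cup\{X\}$. Test whether $U(t)<s(\Pi)$ for all $\Pi\subseteq M$ and all $h\le t\le|W|$.
2. If some $M$ passes, score all parent sets with fewer than $|M|+h$ variables, output the candidates among them, and stop.

If $M$ passes, Theorem 5 shows that any parent set with at least $h$ variables outside $M$ is beaten by its intersection with $M$. The output is therefore the exact cache, on every data set. The algorithm terminates because the test is vacuous once $|W|<h$.

Each record contains at most $n^h$ patterns of size at most $h$, and there are $n^{O(h)}$ choices of $M$, $\Pi$ and $H$. Stopping at depth $h$ thus takes $N^{O(1)}n^{O(h)}$ operations in total, with $b_j=-K_j\log r$ and with a logarithm counted as one operation.

## 5. Analysis on Sparse Data

Fix an integer $\kappa\ge2$, a real $\nu>1$, and $\alpha^*$. We draw $N=\lceil n^\nu\rceil$ independent records from any Bayesian network on $n$ binary variables with the following properties:

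- Its moral graph has maximum degree at most $\kappa$.
- At most $\kappa$ variables are *common*. Their probabilities of being one, given their parents, lie in $[1/\kappa,1-1/\kappa]$.
- The others are *rare*. Their corresponding probabilities lie in $[1/(\kappa n),\kappa/n]$.

A record thus has a bounded expected number of ones. The default state is zero, so patterns are sets of variables. For any set $S$, we write $w_S(u)$ for the number of ones of $u$ in $S$. Throughout, $n$ is large, and $c,C$ denote positive constants that depend only on $\kappa,\nu,\alpha^*$ and may change between occurrences.

The two kinds of child are treated together using this notation:

| Child $X$ | $q$ | $\beta$ | $\eta$ | $D^+$ |
|---|---|---|---|---|
| common | $1$ | $\nu$ | $1$ | all records |
| rare | $1/n$ | $\nu-1$ | $\log n$ | records with $X=1$ |

Thus $Nq\sim n^\beta$. Put $q_0=1$ and $q_1=q$. In Sections 5.1 and 5.2 we assume $\beta>1$ and set $d=\lceil\beta\rceil-1\ge1$.

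Three facts follow from the factorization of the network.

- **(F1)** Any $i$ given rare variables are all one with probability at most $(\kappa/n)^i$.
- **(F2)** An assignment to all variables with $X=k$ and exactly $i\le d+3$ other rare ones has probability at least $cq_kn^{-i}$.
- **(F3)** Given all other variables, a rare variable is one with probability at most $C/n$. Indeed, each of its at most $\kappa$ children changes its odds by a factor of at most $\kappa^2$.

### 5.1 Guarantees for the New Bound

We first need a standard decay-of-correlations argument and some concentration estimates.

**Lemma 6** *There is a set $M\not\ni X$ of at most $C$ variables, containing all common variables other than $X$, with the following property. Let $W$ be the set of variables outside $M\cup\{X\}$. For every $\Pi\subseteq M$, instantiation $j$ of $\Pi$, and non-empty event $E$ determined by $W$,*
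$$|p(X=1\mid j,E)-p(X=1\mid j)|\le1/N.$$

**Proof** Let $S_l$ be the set of variables at distance $l$ from $X$ in the moral graph, and let $\rho=\kappa+\lceil\nu\rceil+1$. Let $M$ consist of $S_1,\dots,S_\rho$ and the common variables other than $X$. Given $j$, graph separation makes
$$W,\ S_\rho\setminus\Pi,\ \dots,\ S_1\setminus\Pi,\ X$$
a Markov chain. At least $\lceil\nu\rceil+1$ of these layers $S_l$ have no common variable. By (F3), the transition into such a layer produces only zeros with probability at least $1-C/n$, from any previous state. It therefore contracts total variation distance by a factor $C/n$. Finally, $(C/n)^{\lceil\nu\rceil+1}\le1/N$. ■

Fix these $M$ and $W$, and let $v$ denote the number of rare ones in an instantiation $j$.

**Lemma 7** *With probability $1-O(n^{-2})$, the following hold for all $\Pi\subseteq M$, all instantiations $j$ of $\Pi$, all $B\subseteq W$ and $k\in\{0,1\}$.*

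*(i) If $|B|\le d+2$, then $m_k(B)\le C(Nq_kn^{-v-|B|}+\log n)$.*

*(ii) If $v+|B|\le d$, then $f_k(B)\ge cNq_kn^{-v-|B|}$ and $\chi(B)\le C\log n$.*

*(iii) Every set $S$ of at most $\log^2n$ rare variables other than $X$ satisfies*
$$\sum_{u\in D^+}(w_S(u)-\lfloor\beta\rfloor)^+\le C|S|,\qquad\sum_{u\in D}(w_S(u)-\lfloor\nu\rfloor)^+\le C|S|.$$

**Proof** Part (i) and the first claim of (ii) follow from (F1), (F2), Chernoff's bounds and a union bound over $O(n^{d+2})$ events. The means in (ii) are at least $cn^{\beta-d}$, a positive power of $n$. In particular, $cq_k\le\theta_k\le Cq_k$ when $v\le d$.

For the second claim of (ii), put $\mu=Nqn^{-v-|B|}$ and
$$\zeta(B)=m_1(B)-p(X=1\mid j)\,m(B).$$
This is a sum of $N$ independent terms in $[-1,1]$. Its mean has absolute value at most one by Lemma 6, and its variance is at most $C\mu$ by (F1) and (F3). Bernstein's inequality gives $\zeta(B)^2\le C\mu\log n$ for all these $B$, with the required probability. Now

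$$z_1(B)=\zeta(B)-\frac{m(B)}{m(\emptyset)}\zeta(\emptyset),\qquad\chi(B)=\frac{z_1(B)^2}{m(B)\theta_0\theta_1},$$

and so

$$\chi(B)\le C\zeta(B)^2/\mu+Cn^{-|B|}\log n\le C\log n.\tag{6}$$

For (iii), let $\varepsilon=\lfloor\beta\rfloor+1-\beta\in(0,1]$ and $x=n^{\varepsilon/2}$. Let $Z_u$ be the contribution of record $u$ to the first sum. By (F1),

$$\mathbb E\,x^{Z_u}\le1+Cq\sum_{i\ge1}x^i(\kappa|S|/n)^{\lfloor\beta\rfloor+i}\le1+1/N.$$

By Markov's inequality, $\sum_uZ_u\ge8|S|/\varepsilon$ has probability at most $e\,n^{-4|S|}$. Sum this over non-empty $S$. The second inequality is proved in the same way, with $1$ and $\nu$ in place of $q$ and $\beta$. ■

**Theorem 8** *Let $\beta>1$. With probability $1-O(n^{-2})$, the algorithm of Section 4 stops at depth $O(\log n)$, and so takes time $n^{O(\log n)}$. If $X$ is common and $\nu>2$ is not an integer, then with the same probability it stops at constant depth and takes polynomial time.*

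**Proof** We show that $M$ passes the test. Take $h=\lceil C'\log n\rceil$ for the first claim and $h=C'$ for the second. The integer $C'$ is chosen last, and $c,C$ do not depend on it. We may assume $h\ge\max\{|M|,d+1,\eta\}$ and $\alpha^*2^{-h}\le2/5$. Work on the event of Lemma 7, and fix $\Pi\subseteq M$ and $t\ge h$. There are at most $C$ cells, and Lemma 1 gives $s(\Pi)\ge L(\Pi)-C\log n$.

For a cell with $v>d$ we use $b_j\le0$. By (i), it contains at most $C\log n$ records of $D^+$. Hence $-L(\mathbf n_j)\le C\eta\log n$, using $-L(\mathbf n_j)\le n_j\log2$ for common $X$ and $-L(\mathbf n_j)\le n_{j1}(1+\log N)$ for rare $X$.

For a cell with $v\le d$ we use (5) with order $d_j=d-v$. If $|A|\le d_j$, then (i) and (ii) give
$$\sum_{B'\supseteq A,\,|B'|\le d_j}m(B')\le CNn^{-v-|A|}\le Cf(A),$$
so the coefficients $\lambda_{d_j}(B)$ are at most $C$. By (ii), patterns of size $i$ contribute at most $Ct^i\log n$ to the first sum in (5).

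Let $\mathrm{Pen}(H)$ be the last sum in (5) for the all-zero cell. Dropping the penalties of the other cells, we obtain

$$U(t)-s(\Pi)\le Ct^d\log n+C\max_{j:\,v\le d}\max_H\gamma_{d_j+1}\Phi_{d_j}(H)-\min_H\mathrm{Pen}(H).\tag{7}$$

In these cells, $\omega_u\le C\eta$ for $u\in D^+$, and $\omega_u\le C(\log n)/n$ otherwise. By $\binom{w-1}{d_j}\le\binom w{d_j+1}$ and (i), the records outside $D^+$ contribute to $\gamma_{d_j+1}\Phi_{d_j}(H)$ at most

$$Ct^{d+1}n^{\beta-d-1}\log n.\tag{8}$$

We will also use $\gamma_i\le C(t/h)^i$ for $i\le d+1$.

*Case 1: $\beta$ is not an integer.* Then $\lfloor\beta\rfloor=d$, and (8) is $o(t^{d+1})$. Apply (iii) to the union of $H$ and the rare variables of $M$. This gives
$$\sum_{u\in D^+\cap D_j}(w_H(u)-d_j)^+\le Ch.$$
For $d_j<w\le h$ we have $\binom{w-1}{d_j}\le(w-d_j)h^{d-1}$. So $D^+$ contributes at most $C\eta t^{d+1}/h$ to the middle term of (7).

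In the all-zero cell, (ii) shows that each $B$ of size $d$ has
$$P_t(\mathbf f(B))\ge t\log2+\tfrac12(\beta-d)\log n-C.$$
Therefore

$$\mathrm{Pen}(H)\ge ct^d(t+\log n).\tag{9}$$

The right side of (7) is at most $t^{d+1}(C\log n/h+o(1)-c)$, which is negative for large $C'$.

*Case 2: $\beta=d+1$.* We need two more properties of each $h$-set $H\subseteq W$.

First, at most $Ch^{d+1}$ records of $D^+$ have $w_H(u)\ge d+1$. This follows from (F1) and Chernoff's bound, with failure probability at most $\exp(-ch^{d+1})$.

Second, call a $(d+1)$-set $B\subseteq W$ *good* if the full instantiation whose ones are exactly $B$ occurs with both states of $X$. By (F2), each of the two required assignments has probability at least $c/N$. Looking for one in each half of the sample shows that $B$ is good with probability at least $c$. Non-decreasing functions of disjoint groups of multinomial counts are negatively associated, and Chernoff's bounds hold for negatively associated indicators (Dubhashi and Ranjan, 1998). So $H$ contains at least $c\binom h{d+1}$ good sets, again with failure probability at most $\exp(-ch^{d+1})$.

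Since $d\ge1$, for large $C'$ both properties hold for all of the at most $n^h$ sets $H$ with probability $1-O(n^{-2})$. Each good $B$ has $P_t(\mathbf f(B))\ge ct$ in the all-zero cell, so $\mathrm{Pen}(H)\ge ct^{d+2}$.

Consider the contribution of $D^+$ to the middle term of (7). For $v\ge1$, the argument for (8) bounds it by $C\eta t^d\log n$. For $v=0$, Pascal's rule gives
$$\binom{w-1}d\le1+(w-d-1)h^{d-1}\qquad(d<w\le h).$$
The first property and (iii) then bound it by $C\eta t^{d+1}$. Together with (8), this yields
$$U(t)-s(\Pi)\le Ct^{d+1}\log n-ct^{d+2}<0$$
for large $C'$.

*Case 3: constant depth.* Now $X$ is common, $\beta$ is not an integer, $d\ge2$ and $h=C'$. Case 1 still gives (9) and the bound $Ct^{d+1}/h$ on the middle term of (7). It remains to improve the first term. Everything collected in it is $O(t^{d-1}\log n)$, except for the patterns of size $d$ in cells with $v=0$.

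Fix such a cell, a set $H$, and a Euclidean unit vector $(y_B)$ indexed by the $d$-subsets of $H$. Then $\sum_By_B\zeta(B)$ is a sum of $N$ independent terms bounded by $2^h$, and its mean has absolute value at most $2^h$. Two distinct sets $B$ involve at least $d+1$ variables. Hence, for large $n$, its variance is at most
$$N\bigl((\kappa/n)^d+4^h(\kappa/n)^{d+1}\bigr)\le C\mu,\qquad\mu=Nn^{-d}.$$
By Bernstein's inequality, it exceeds $\sqrt{Ch\mu\log n}$ with probability at most $n^{-4h}$.

Take a union bound over the cells, the sets $H$, and a $1/2$-net of the unit sphere, whose size does not depend on $n$. We get $\sum_B\zeta(B)^2\le Ch\mu\log n$, and then $\sum_B\chi(B)\le Ch\log n$ by (6). These patterns thus contribute at most $Ct^dh^{1-d}\log n$. Since $d\ge2$ and $t\ge h$,
$$U(t)-s(\Pi)\le(C/h-c)\,t^d(t+\log n),$$
which is negative for large $C'$. ■

**Corollary 9** *If $\nu>2$, then with probability $1-O(1/n)$ the algorithm builds the caches of all nodes in time $n^{O(\log n)}$ and certifies that every BDeu-optimal DAG has $O(\log N)$ parents per node.*

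**Proof** Every node has $\beta>1$. Apply Theorem 8 and a union bound over the nodes. ■

For sparse data, this is a BDeu counterpart of the BIC result in Corollary 3 of de Campos and Ji (2011). The algorithm does not need to know the generating network, $\kappa$ or $\nu$.

### 5.2 Comparison with Earlier Bounds

On the same data, no count bound prunes anything until the number of parents is a power of $n$.

**Theorem 10** *Let $\beta>1$ and $\tau=\lfloor n^{d/(d+2)}\rfloor$. With probability $1-o(1)$, every count bound satisfies $\mathrm{ub}(\Pi)>s(\Pi^0)$ whenever $\Pi^0\subseteq\Pi$ and $|\Pi|\le\tau$. It therefore retains at least $2^\tau$ parent sets.*

**Proof** Consider the records with $X=1$, exactly $d+3$ other rare ones, and no other common ones. By (F2), there are at least $cNq$ of them with high probability. Call such a record *isolated* if no other record has its full instantiation. The expected number that are not isolated is at most $CNq\cdot N(\kappa/n)^{d+3}=o(Nq)$, because $\nu\le d+2$. So with high probability there are at least $cNq$ isolated records.

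Chernoff's bounds give two further properties with high probability. At least $cN$ records are entirely zero. Also, any $i\le d+2$ rare variables other than $X$ are simultaneously one in at most $C(Nq_kn^{-i}+\log n)$ records with $X=k$.

Fix $\Pi$ with $|\Pi|\le\tau$, and let $Y$ be the indicator of being isolated. All but $C\tau Nq/n=o(Nq)$ isolated records lie in the all-zero cell of $\Pi$, where $\theta_1\le1-c$. Splitting them off gives, by (4),
$$L(\Pi\cup\{Y\})\ge L(\Pi)+cNq.$$

At most $C\tau^i$ cells of $\Pi$ have at most $i$ rare ones. At most $C\tau^{d+2}\log n$ records have $d+2$ or more rare ones in $\Pi$, and at most $C\tau^{d+1}\log n$ records with $X=1$ have $d+1$ or more. So $\Pi\cup\{Y\}$ has at most $C\tau^{d+2}\log n$ non-empty cells, of which at most $C\tau^{d+1}\log n$ are mixed. By Lemma 1, the difference $L-\psi_a$ is $O(\log n)$ in a pure cell and $O(\tau)$ in a mixed cell. The total is $O(n^d\log^2n)=o(Nq)$. Hence
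$$s(\Pi\cup\{Y\})>L(\Pi)\ge L(\Pi^0)\ge s(\Pi^0).$$

Finally, form a new data set with the same columns for $X$ and $\Pi$. Overwrite one other column with $Y$. Use the remaining columns, of which there are more than $\log_2N$, to give distinct codes to the observed full instantiations. Two records share a full instantiation in the new data exactly when they did before, so $\mathrm{ub}(\Pi)$ is unchanged. Its validity on the new data forces $\mathrm{ub}(\Pi)\ge s(\Pi\cup\{Y\})$. ■

The exponent $d/(d+2)$ is at least $1/3$ and tends to one as $\nu$ grows.

### 5.3 Limits to Further Improvement

The cache itself can be large, which limits every method of building it.

**Theorem 11** *Let all variables be independent and equal to one with probability $1/n$. The following hold with probability $1-o(1)$.*

*(a) If $1<\nu<2$, then $X$ has $2^{n^{\Omega(1)}}$ candidates.*

*(b) If $2<\nu<8/3$, then $X$ has $n^{\Omega(\log n)}$ candidates of size $\Omega(\log n)$.*

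**Proof** (a) Let $\varepsilon=\min\{\nu-1,2-\nu\}/3$ and $y=\lfloor n^\varepsilon\rfloor$. With high probability, each of the following numbers is $\Theta(n^{\nu-1})$: the number $N_1$ of records with $X=1$; the number of these with exactly two other ones; and, for every other variable $Y$, the number $m_Y$ of records with $Y=1$ and $X=0$.

Select the first $y$ records with $X=1$ and exactly two other ones, and let $S$ be the union of their pairs. Given the value of $X$ and the number of other ones in every record, the positions of these ones are uniform and independent between records. Two selected pairs therefore meet with probability $O(y^2/n)$. The expected number of unselected records with at least two ones in $S\cup\{X\}$ is $O(Ny^2/n^2)$. Both quantities tend to zero, so we may assume that neither event occurs.

Suppose $T\subseteq S$ consists of $x$ complete pairs and a set $J$ of $g$ variables whose partners are absent. Its cells are the all-zero cell, three pure cells per complete pair, and one cell with counts $(m_Y,1)$ for each $Y\in J$. Omitting the factors $Q$ in (2) gives an upper bound on $s(T)$, namely

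$$\begin{aligned}\tilde s(T)={}&-(2+2g+3x)\log2+(1+g)\log\frac{\alpha^*}{2^{|T|}}-\sum_{Y\in J}\log m_Y\\&+\log\mathrm{Beta}\Bigl(N-N_1-\sum_{Y\in T}m_Y,\ N_1-x-g\Bigr).\end{aligned}$$

Let $T$ be a union of at least $y/2$ complete pairs. The lower bound on $Q$ gives $s(T)=\tilde s(T)-o(1)$. Let $T'\subsetneq T$ omit $z$ pairs entirely and one variable from each of $g$ further pairs. The Beta function decreases in both arguments. In the present range, lowering its second argument by one multiplies it by at least $cn$, since $\mathrm{Beta}(a,b-1)/\mathrm{Beta}(a,b)\ge a/b$. Consequently
$$\tilde s(T)-\tilde s(T')\ge z(\log n-C)+g((\nu-1)\log n-C)\ge1.$$
So all these sets $T$ are candidates, and there are at least $2^{y-1}$ of them.

(b) Here $1<\beta<5/3$ and $d=1$, and Lemma 7 applies with $M=\emptyset$. Lemma 3, Lemma 7 and the argument for (8) give

$$s(T)\le L(\emptyset)+C|T|\log n\qquad\text{for }|T|\le\log^2n.\tag{10}$$

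Call a record *special* if it has $X=1$ and exactly three other ones. With high probability there are at least $cn^\beta$ such records. Choose any $y=\lfloor\varepsilon\log n\rfloor$ of them, for a small constant $\varepsilon$, and let $T$ be the union of their triples.

By Lemma 7(iii), the records with $w_T(u)\ge3$ have a count vector $\mathbf m$ with $y\le m_1\le m\le Cy$. Since $\theta_1\le C/n$, subadditivity of $G$ gives
$$L(T)-L(\emptyset)\ge G(\mathbf m)\ge m_1\log\frac{m_1}{m\theta_1}-m_1\ge y(\log n-C).$$

By the same part of Lemma 7, $T$ has $O(y^2)$ non-empty cells. Its mixed cells are the all-zero cell, at most $3y$ cells with a single one, and $O(y)$ others. In the last two groups the smaller counts are $O(n^{\beta-1})$ and $O(y)$, respectively. The terms $a(1+\log m)$ of Lemma 1 add up to at most $\alpha^*(1+\log N)$, because there are at most $2^{|T|}$ cells. Hence
$$s(T)-L(\emptyset)\ge\bigl(1-\tfrac32(\beta-1)\bigr)y\log n-Cy^2-C\log n\ge c\log^2n$$
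for small $\varepsilon$. A smallest subset of $T$ with maximum score is a candidate, and by (10) it has at least $c\log n$ variables.

Now choose the $y$ special records uniformly at random, and fix a set $S$ with $c\log n\le|S|\le3y$. By Lemma 7(i), at most a fraction $C|S|/n$ of the special records meet $S$. The event $S\subseteq T$ requires at least $|S|/3$ chosen records to meet $S$, so its probability is at most
$$2^y(C|S|/n)^{|S|/3}=n^{-\Omega(\log n)}.$$
Every outcome $T$ contains a candidate in this size range. There must therefore be $n^{\Omega(\log n)}$ such candidates. ■

## 6. Conclusions

We have strengthened the BDeu pruning theorem of de Campos and Ji (2011) by extrapolating from small extensions of a parent set. The bound is safe on all complete data. On sparse data with $n^\nu$ records and $\nu>2$, it reduces the cost of building the exact cache from the $2^{n^{\Omega(1)}}$ required by any count bound to $n^{O(\log n)}$, and to a polynomial for common children when $\nu$ is not an integer. For rare children, no such guarantee is possible when $1<\nu<2$, and the running time is optimal up to the constant in the exponent when $2<\nu<8/3$.

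These results concern the cache and not the subsequent search for a DAG. They are asymptotic, the constants have not been optimized, and we report no experiments. The running-time analysis also requires rare variables to remain rare under every instantiation of their parents. Stronger dependencies, widely varying frequencies, and the boundary case $\nu=2$ for rare children are left for further work.
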